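# Exact Topology Reconstruction of Meshed Dynamical Systems from √n Meters with Applications to the Power Grid

Claude

*Autonomous unpublished manuscript*

*Abstract*—In this article we determine how many nodes must be measured to reconstruct a bi-directed linear dynamical network from its ambient fluctuations. The couplings are reciprocal, every node is driven by noise of unknown spectrum, and the number of hidden nodes is unknown. For generic parameters and generic noise spectra the answer is a square root law. Almost every network on $n\ge 37$ nodes, including all its hidden nodes, edges and parameters, is the unique smallest explanation of the cross-spectra of $\lceil\sqrt n\,\rceil+1$ meters on any frequency band. On no graph is this possible with fewer than $\lceil\sqrt n\,\rceil-1$ meters. Sparse meshes obey the same law: $O(\sqrt n)$ meters suffice for square lattices and for random regular graphs of large constant degree. In these cases a three stage algebraic procedure recovers the network from exact spectra in polynomially many operations. The results apply to the swing dynamics of the power grid.

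## I. INTRODUCTION

Power grids, the thermal zones of a building, mechanical structures and consensus protocols are all described, near an operating point, by linear systems coupled in both directions along the edges of a graph. Ambient disturbances keep such systems in motion, and one would like to read the graph off the resulting fluctuations without injecting any signal. Since meters are costly, a central question is how many of the nodes have to be measured.

In this article we answer that question for reciprocal networks of given order. The only data are the cross-spectra of the metered nodes. The graph may have many cycles, hidden nodes may lie far from every meter, and each node contributes its own unknown colored noise.

When all nodes are measured, Wiener filtering recovers the true edges together with spurious two hop edges [1]. Talukdar, Deka, Materassi and Salapaka [2] showed how to remove the spurious edges when the topology is a tree, and their work is our starting point. Phase information later removed the restriction to trees [3]. Hidden nodes are admitted in [4], [5] when the graph is a tree and they are at least four hops apart. They are admitted in [6] when they are few enough to perturb the inverse spectrum by a matrix of low rank. Recent work on consensus networks treats hidden leaders under further assumptions [7]. Other lines of research use different information: a known topology with known excitations [8], or the boundary spectral data of a graph Laplacian [9]. To our knowledge, no earlier result reconstructs a meshed network with unknown noise at every node from a vanishing fraction of its nodes.

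The main contribution of this article is that about $\sqrt n$ meters are necessary for every graph and sufficient for well connected ones (Theorem 3.1). That $m$ sensors can separate on the order of $m^2$ sources is known in blind source separation [10]. We borrow from that field a linear criterion and an algorithm for finding rank one matrices in a subspace [11], [12]; these are analyzed for unstructured generic mixtures in [13], [14]. Distinct source colors and coprime channels are also classical tools in blind identification [15]. Two further problems have to be solved for networks. Separation determines the response to each node only up to an unknown filter, and the network must be recovered in spite of this. Moreover, the responses of a sparse network are far from generic, so their separability must be derived from the graph.

The scarcity of meters is a principal obstacle to learning grid topologies [16]. For the swing equations our results give the buses, the lines, and all susceptances, inertias and dampings up to one common factor.

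Section II collects preliminary notions, and Section III gives the model and the main theorem. Sections IV and V develop the reconstruction procedure. Section VI shows where to place the meters and Section VII proves the lower bound. Power systems are discussed in Section VIII, and Section IX concludes.

## II. PRELIMINARIES

Throughout, $G$ is an undirected graph on a set $V$ of $n$ nodes. The nodes in $O=\{1,\dots,m\}$, $m\ge2$, are the *meters*, and those in $H=V\setminus O$ are *hidden*. The standard basis of $\mathbb C^m$ is $e_1,\dots,e_m$. We use Menger's theorem and its fan version [17].

A property is *generic* on a linear space if it holds outside a proper algebraic subset. Real points are Zariski dense, so one complex example shows that a Zariski open condition is generic.

*Definition 1 (Linked Set):* A set $K\subseteq V$ is linked if there are $|K|$ node-disjoint paths from $K$ to $O$. Paths of length zero are allowed.

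*Definition 2 (Poisson Matrix):* Let $\mathrm{Sym}(G)$ be the space of complex symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. If $A\in\mathrm{Sym}(G)$ and $A_{HH}$ is nonsingular, put $P(A)=[\,I,\ -A_{OH}A_{HH}^{-1}\,]$. Its columns $p_k(A)$ are the unique solution of
$$p_a=e_a\quad(a\in O),\qquad \sum_l A_{kl}\,p_l=0\quad(k\in H).\tag{1}$$
For nonsingular diagonal $D$ we have
$$P(DAD)=D_{OO}\,P(A)\,D^{-1}.\tag{2}$$

*Lemma 2.1:* If $K$ is linked, the vectors $p_k(A)$, $k\in K$, are linearly independent for generic $A\in\mathrm{Sym}(G)$.

*Proof:* Stop each path at its first meter. Let $A$ be the Laplacian of the union of the paths, with diagonal entry $1$ at all other nodes. Then $p_k=e_a$ along the path ending at $a$. ∎

*Definition 3 (Rigid Pair):* Let $P,P'$ be $m\times n$ matrices with columns $p_k,p'_k$, and put $F_k=p_kp_k'^T$. The pair is rigid if $\sum_k\lambda_kF_k$ has rank at most one only when at most one $\lambda_k$ is nonzero. In particular the $F_k$ are then linearly independent. We write $\mathcal U$ for the Zariski interior of the set of rigid pairs.

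Define a symmetric bilinear product on $m\times m$ matrices by
$$(uv^T)\star(u'v'^T)=(u\wedge u')\otimes(v\wedge v').$$
Let $\mathcal U_0$ be the open set of pairs for which the tensors $F_k\star F_l$, $k<l$, are linearly independent. If $F=\sum\lambda_kF_k$ has rank at most one, then $0=F\star F=2\sum_{k<l}\lambda_k\lambda_l\,F_k\star F_l$. Hence $\mathcal U_0\subseteq\mathcal U$, which is the criterion of [11], [12]. Both sets are preserved when $P$ or $P'$ is multiplied on the left by a nonsingular matrix, or on the right by a nonsingular diagonal matrix.

## III. LINEAR DYNAMIC GRAPHS WITH HIDDEN NODES

Fix integers $0\le q<r$ and put $\delta=r-q$.

*Definition 4 (Network):* A network of type $(r,q)$ is a symmetric matrix $Y(z)$ of real polynomials with $\deg Y_{kk}=r$ and $\deg Y_{kl}\le q$ for $k\ne l$. It is a network *on $G$* if its off-diagonal entries vanish outside the edges of $G$. It is *conservative* if $Y(1)\mathbf 1=0$, and *stable* if all zeros of $\det Y$ lie in the open unit disc.

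The states obey $Y(z)x=\xi$, where the $\xi_k$ are uncorrelated wide sense stationary processes with unknown spectral densities $\varphi_k$. This is a bi-directed linear dynamic graph as in [2], with transfer functions $-Y_{kl}/Y_{kk}$. Type $(1,0)$ covers thermal and consensus networks, type $(2,0)$ the swing equations, and type $(2,1)$ mass-spring-damper and RLC networks. All networks below have the fixed type.

Put $R=Y^{-1}$ and $\chi=\det Y$, a polynomial of degree $rn$. Splitting $Y=S+B$ into its diagonal and off-diagonal parts gives, for large $z$,
$$R=\sum_{i\ge0}(-S^{-1}B)^iS^{-1}.\tag{3}$$
Measure the degree of a rational function by its growth at infinity. Then every network satisfies
$$\deg R_{kk}=-r,\qquad \deg R_{kl}\le-r-\delta\quad(k\neq l).\tag{4}$$

Let $g_k=R_{O,k}$ be the response of the meters to node $k$. The power spectral density of the metered states is
$$\Phi(z)=\sum_{k\in V}\varphi_k(z)\,g_k(z)\,g_k(1/z)^T.\tag{5}$$
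We are given $\Phi$ on a set $\Omega\subseteq\{e^{\iota\omega}:0<\omega<\pi\}$ on which $Y$ is nonsingular. Another network with the same meters *reproduces* $\Phi$ if it is nonsingular on $\Omega$ and yields the same values there for some noise spectra.

*Definition 5 (Rich Noise):* For $N\ge n$, the noise is $N$-rich on $\Omega$ if there are no complex polynomials $\pi_k$ of degree at most $4rN^2$, not all zero, with $\sum_k\pi_k\varphi_k=0$ on $\Omega$.

*Remark 1:* If $|\Omega|=n(4rN^2+1)$, richness says that a determinant in the values of the $\varphi_k$ is nonzero. It is nonzero when the $\varphi_k$ are indicators of disjoint sets of equal size. Thus almost all noise spectra are rich, however narrow the band.

For an explicit example take $\varphi_k=\exp(\theta_k\cos\omega)$ with distinct $\theta_k$. These spectra are rich on every infinite $\Omega$, because a relation would continue analytically to $z\to+\infty$, where one term dominates.

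White noise and other rational spectra of low order are not rich. Some such hypothesis is unavoidable: if $Y=zI-A$ and all $\varphi_k$ are equal, any orthogonal change of the hidden coordinates preserves $\Phi$.

*Definition 6 (Equivalence):* $Y'$ is equivalent to $Y$ if, after relabeling hidden nodes, $Y'=\kappa DYD$ for a real $\kappa\ne0$ and a constant real nonsingular diagonal $D$ with $D_{OO}=I$.

Equivalent networks have the same topology. They differ only in the units of the inputs and the hidden states, which no measurement can reveal.

*Definition 7 (Identification):* The meters $O$ *identify* $G$ if the following holds for a generic network $Y$ on $G$, and also for a generic conservative one. Whenever the noise is $n$-rich on $\Omega$, every network with at most $n$ nodes that reproduces $\Phi$ is equivalent to $Y$.

They identify $G$ *efficiently* if, in addition, Algorithms 1–3 below recover $Y$ up to equivalence from a bound $N\ge n$ and the values of $\Phi$ on a finite $\Omega$ on which the noise is $N$-rich.

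The competing network may have any topology, any parameters and any noise. The algorithms are not told $G$ or $n$. They use random choices and a number of exact arithmetic operations and univariate root extractions that is polynomial in $r$, $N$ and $|\Omega|$.

*Theorem 3.1 (Square Root Law):* For every type $(r,q)$ the following hold.

1. If $m$ meters identify a graph on $n$ nodes, then $n\le m^2+2m$. In particular $m\ge\lceil\sqrt n\,\rceil-1$.
2. For $n\ge37$, any $\lceil\sqrt n\,\rceil+1$ meters identify the complete graph, that is, almost every network on $n$ nodes.
3. If $G$ contains a spanning $\sqrt n\times\sqrt n$ square lattice, the $3\sqrt n-2$ nodes on three sides of the lattice identify $G$ efficiently.
4. There is $d_0$ such that for fixed $d\ge d_0$, with probability tending to one, a random $d$-regular graph is identified efficiently by some set of $O(\sqrt n)$ meters, and also by $O(\sqrt n\log n)$ meters placed at random. If $q\ge1$, the same holds for every $d$-regular graph whose second adjacency eigenvalue is at most $d/20$.

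Parts 2–4 are proved in Section VI and part 1 in Section VII.

## IV. LEARNING NODE SIGNATURES FROM THE METERED SPECTRUM

The *signature* of node $k$ is the line spanned by $g_k$ over the field $\mathbb C(z)$. In this section we recover all signatures from $\Phi$. Put
$$h_k=\chi g_k,\qquad f_k(z)=z^{rn}h_k(z)h_k(1/z)^T,\qquad W=\operatorname{span}_{\mathbb C(z)}\{f_k:k\in V\}.$$
The entries of $h_k$ are cofactors of $Y$, so $f_k$ is a polynomial matrix of degree at most $2rn$.

*Definition 8 (Witness):* A witness for $(G,O)$ is a pair $A,A'\in\mathrm{Sym}(G)$ with nonsingular hidden blocks and $(P(A),P(A'))\in\mathcal U$. If $q=0$, we also require $A$ and $A'$ to agree off the diagonal. The witness is *strong* if $(P(A),P(A'))\in\mathcal U_0$.

*Definition 9 (Regular Network):* A network on a connected graph $G$ is regular if:

- (R1) $\chi$ has simple zeros, and at each of them the kernel vector of $Y$ has no zero entry;
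- (R2) for each $k$, the entries of $h_k$ have no common zero;
- (R3) $\deg R_{kl}=-r-\delta\operatorname{dist}_G(k,l)$ for all $k,l$;
- (R4) $(Y(2),Y(1/2))$ is a witness.

It is *strongly regular* if this witness is strong.

From $RY=I$ we get $R_{O,V}=R_{OO}P(Y)$, and $R_{OO}$ is invertible over $\mathbb C(z)$. Since $\mathcal U$ is open, (R4) makes $(R_{O,V}(z),R_{O,V}(1/z))$ rigid for all but finitely many $z$. Hence the $f_k$ are a basis of $W$, and every rank one element of $W$ is a multiple of some $f_k$. In the strongly regular case the tensors $f_k\star f_l$, $k<l$, are likewise independent over $\mathbb C(z)$.

Write $\langle\Psi,F\rangle=\sum_{a,b}\Psi_{ab}F_{ab}$, and let $W^\perp$ be the annihilator of $W$.

*Lemma 4.1:* For any network with at most $N$ nodes, $W^\perp$ is spanned by polynomial matrices of degree at most $2rN^2$, and each such $\Psi\in W^\perp$ satisfies $\langle\Psi,\Phi\rangle=0$ on $\Omega$. If the noise is $N$-rich, then conversely every $\Psi$ of degree at most $2rN^2$ with $\langle\Psi,\Phi\rangle=0$ on $\Omega$ lies in $W^\perp$.

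*Proof:* The degree bound is Cramer's rule. By (5), on $\Omega$,
$$z^{rn}|\chi(z)|^2\,\langle\Psi,\Phi\rangle=\sum_k\langle\Psi,f_k\rangle\,\varphi_k .$$
This proves the first assertion. The polynomials $\langle\Psi,f_k\rangle$ have degree at most $4rN^2$, so richness gives the converse. ∎

---

**Algorithm 1** Learning the span of the sources

**Input:** $N$ and $\Phi$ on $\Omega$
**Output:** $n$ and a basis $B_1,\dots,B_n$ of $W$

1. Solve the linear equations $\langle\Psi(z),\Phi(z)\rangle=0$, $z\in\Omega$, for $\Psi$ of degree at most $2rN^2$.
2. Return a basis over $\mathbb C(z)$ of the matrices annihilated by all solutions, and its size $n$.

---

*Theorem 4.1:* Let $Y$ be regular with $n$-rich noise, and let $Y'$ have at most $n$ nodes and reproduce $\Phi$. Then $Y'$ has exactly $n$ nodes. They can be matched with $V$ so that $g'_k=c_kg_k$ for nonzero real rational functions $c_k$.

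*Proof:* Apply the first half of Lemma 4.1 to $Y'$ and the second half to $Y$. This gives $W'^\perp\subseteq W^\perp$, so $W\subseteq W'$. Since $\dim W=n$ and $W'$ has at most $n$ generators, the $f'_k$ are a basis of $W$. They have rank one, so they are multiples of distinct $f_k$. Comparing column spaces finishes the proof. ∎

For strongly regular networks the signatures are found by simultaneous diagonalization [12], carried out over $\mathbb C(z)$.

---

**Algorithm 2** Separating the signatures

**Input:** $B_1,\dots,B_n$
**Output:** the $n$ signatures

1. Find a basis of the symmetric matrices $X$ over $\mathbb C(z)$ with $\sum_{i,j}X_{ij}\,B_i\star B_j=0$.
2. Let $X_1,X_2$ be random combinations of this basis with constant coefficients.
3. For each eigenvector $w$ of $X_1X_2^{-1}$, return the column space of $\sum_iw_iB_i$.

---

To see that this is correct, write $f_k=\sum_iT_{ik}B_i$ and $X=T\Lambda T^T$. The equation in step 1 becomes $\sum\Lambda_{kl}\,f_k\star f_l=0$, which holds exactly when $\Lambda$ is diagonal. With probability one, $X_1X_2^{-1}=T\Lambda_1\Lambda_2^{-1}T^{-1}$ has distinct eigenvalues in $\mathbb C(z)$, and its eigenvectors are the columns of $T$.

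All degrees are polynomially bounded, by Cramer's rule and the rational root theorem. The eigenvalues are obtained by finding them at a random point, lifting them to power series by Newton iteration, and applying rational reconstruction.

## V. NETWORK RECONSTRUCTION FROM SIGNATURES

The filters $c_k$ in Theorem 4.1 can be absorbed into the noise, so the spectrum cannot remove them. We now show that reciprocity does.

*Theorem 5.1:* Under the hypotheses of Theorem 4.1, $Y'$ is equivalent to $Y$.

*Proof:* *The poles agree.* Let $\zeta$ be a zero of $\chi$. By (R1) and symmetry, the residue of $R$ at $\zeta$ is $vv^T$ for a complex vector $v$ without zero entries. Thus every $h_k(\zeta)$ is a nonzero multiple of $v_O$.

Suppose $Y'(\zeta)$ were nonsingular. Then each $g'_k=(c_k/\chi)h_k$ would be finite at $\zeta$, and hence a multiple of $v_O$ there. But $m\ge2$ rows of the nonsingular matrix $R'(\zeta)$ cannot have rank at most one. So $\det Y'$ vanishes at all $rn$ zeros of $\chi$, and is a constant multiple of $\chi$. It follows that $c_kh_k=\chi g'_k$ is a polynomial vector. By (R2), each $c_k$ is a polynomial.

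*The meters agree.* For $a\in O$, the $a$-th entry of $c_ag_a$ has degree at least $-r$. By (4) for $Y'$, the node matched with $a$ is meter $a$ of $Y'$, and $c_a$ is constant. Symmetry of $R'$ gives $c_aR_{ab}=c_bR_{ab}$ for $a,b\in O$, and $R_{ab}\neq0$ by (R3). After multiplying $Y'$ by a constant we have $c_a=1$ for all $a\in O$.

*The residues agree.* Put $C=\operatorname{diag}(c_k)$, so that $R'_{O,V}=R_{O,V}C$. The residue of $R'$ at $\zeta$ has the form $v'v'^T$, and therefore
$$v'_O\,v'^T=v_O\,(C(\zeta)v)^T.$$
The columns in $O$ give $v'_O=\pm v_O$, and then $v'=\pm C(\zeta)v$. So $CRC-R'$ has no poles and is a polynomial matrix. Consequently, any entry of $CRC$ of negative degree equals the corresponding entry of $R'$.

*The filters are constant.* Call $k$ *settled* if $c_k$ is constant and the $k$-th rows of $CRC$ and $R'$ coincide. All meters are settled. If $k$ is settled, then (R3) for $Y$ and (4) for $Y'$ give
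$$\deg c_l\le\delta\,(\operatorname{dist}(k,l)-1)\qquad(l\ne k).$$
Let $j$ be a neighbor of $k$. Then $c_j$ is constant, and for $l\neq k$,
$$\deg(CRC)_{jl}\le-r-\delta\operatorname{dist}(j,l)+\delta(\operatorname{dist}(k,l)-1)\le-r .$$
The entry with $l=k$ also has negative degree, since $c_k$ is constant. So $j$ is settled. As $G$ is connected, all nodes are settled. Hence $C$ is constant and $Y'=C^{-1}YC^{-1}$. ∎

---

**Algorithm 3** Assembling the network

**Input:** the $n$ signatures
**Output:** a network equivalent to $Y$

1. Represent each signature by a real polynomial vector with coprime entries. Let $\hat h$ be the matrix with these columns.
2. Label as meter $a$ the column whose $a$-th entry has degree $r(n-1)$. Scale the meter columns so that $\hat h_{OO}$ is symmetric.
3. Let $\hat\chi$ be the squarefree part of the greatest common divisor of the $2\times2$ minors of $\hat h$.
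4. For each zero $\zeta$ of $\hat\chi$, let $w_\zeta^T$ be the first row of the residue of $\hat h/\hat\chi$ at $\zeta$.
5. Return the inverse of $\displaystyle\sum_\zeta\frac{w_\zeta w_\zeta^T}{(w_\zeta)_1\,(z-\zeta)}$.

---

By (R2), step 1 finds each $h_k$ up to a constant, and by (4), step 2 finds the meters. The matrix $\hat h$ has rank one at the zeros of $\chi$ and rank $m$ elsewhere, so $\hat\chi$ is proportional to $\chi$. Hence $\hat h/\hat\chi$ consists of the metered rows of a matrix $\kappa DRD$ with $D_{OO}=I$. The residues of this matrix are symmetric of rank one, so step 5 rebuilds it from its first row.

*Theorem 5.2:* Let $G$ be connected. If $(G,O)$ has a witness, then $O$ identifies $G$. If it has a strong witness, then $O$ identifies $G$ efficiently.

*Proof:* It remains to show that (R1)–(R4) are generic. We work with complex coefficients.

*(R4).* The condition is open, and interpolating a witness linearly in $z$ gives an example. The same holds for its strong form.

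*(R1).* The condition says that the discriminant of $\chi$, and its resultants with the diagonal cofactors of $Y$, are nonzero. Take $Y=\operatorname{diag}(S_k)+\varepsilon B$, where the $S_k$ have $rn$ distinct zeros in all and $B$ is the adjacency matrix of a spanning tree. Consider the zero of $\chi$ near a zero $\zeta$ of $S_j$, and normalize its kernel vector by $v_j=1$. Then
$$v_k=(1+O(\varepsilon))\prod_i\bigl(-\varepsilon/S_i(\zeta)\bigr)\neq0,$$
where $i$ runs over the nodes other than $j$ on the tree path from $j$ to $k$.

*(R3).* By (3), the stated degree is an upper bound. The coefficient of that power is a sum over shortest paths. Its terms have one sign when the top coefficients of all nodes and edges are positive.

*(R2).* We first show that the graph $G^+$, obtained by joining one new node to all meters, is 2-connected. Otherwise deleting some $j\in V$ leaves a component of $G-j$ without meters. For generic $A$, (1) then makes $p_k(A)$ a multiple of $p_j(A)$ for each $k$ in that component. Witnesses are generic among the pairs allowed in Definition 8, so this contradicts rigidity.

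Fix $k$. We claim that the cofactors $\operatorname{adj}(A)_{ak}$, $a\in O$, have no common nonconstant factor $\psi$ as polynomials on $\mathrm{Sym}(G)$. Such a factor would be homogeneous. By 2-connectivity, $k$ lies on a path $\Pi$ between two distinct meters $a,b$. Set to zero all off-diagonal entries except those on the edges of $\Pi$. Let $I_a$ and $I_b$ be the sets of nodes of $\Pi$ strictly on the $a$ side and the $b$ side of $k$. Then
$$\operatorname{adj}(A)_{ak}=\pm\,\mu_a\,\det A_{I_bI_b}\prod_{j\notin\Pi}A_{jj},$$
where $\mu_a$ is the product of the edge entries between $a$ and $k$. The same formula holds with $a$ and $b$ exchanged.

The two determinants involve disjoint variables, as do $\mu_a$ and $\mu_b$, and neither determinant is divisible by an edge entry. So the specialized $\psi$ divides $\prod_{j\notin\Pi}A_{jj}$. Hence $\psi$ has a monomial consisting of diagonal entries and containing some $A_{jj}$ with $j\neq k$.

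By 2-connectivity there is also a path from $k$ through $j$ to a meter $c$. Specialize to that path instead. Then $\operatorname{adj}(A)_{ck}$ becomes a nonzero monomial free of $A_{jj}$, while its factor $\psi$ still involves $A_{jj}$. This contradiction proves the claim.

The common zeros of these cofactors therefore have codimension at least two. For each $z$ the linear map $Y\mapsto Y(z)$ is onto $\mathrm{Sym}(G)$, so the networks with $h_k(z)=0$ have codimension at least two. As $z$ varies they sweep out a set of codimension at least one.

*Conservative networks.* These form a linear subspace, so one example of each open condition suffices. Conditions (R1)–(R3) together are open, because (R3) fixes the degrees in (R2). Let $Y$ satisfy them, let $Y(\zeta)v=0$ with $v\neq0$, and put $D=\operatorname{diag}(v)$. Then $DY(z+\zeta-1)D$ is conservative and satisfies them too.

For (R4), take a generic $Y$. By Lemma 2.1 no column of $P(Y(1))$ vanishes. For generic $u$, the vector $v=P(Y(1))^Tu$ therefore has no zero entry, and $(Y(1)v)_H=0$. Replace $Y$ by $DYD$ with $D=\operatorname{diag}(v)$, and adjust the diagonal entries at the meters to make it conservative. By (2), this preserves (R4) and its strong form. ∎

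*Remark 2:* A witness for a spanning subgraph is a witness for $G$. Meters chosen for a backbone therefore keep working when any unknown edges are added. Whether a given $(G,O)$ has a strong witness can be decided, with probability one, by a single rank computation at a random pair.

## VI. METER PLACEMENT IN MESHED TOPOLOGIES

We now construct witnesses, first for complete graphs and then for sparse ones.

*Theorem 6.1:* If $n\ge37$ and $m=\lceil\sqrt n\,\rceil+1$, the complete graph has a witness.

*Proof:* We use the trisecant lemma [18, Prop. 2.6]: if an irreducible complex projective variety spans its ambient space and has codimension at least $n$, then the span of $n$ general points of it meets it in no other point. The rank one $m\times m$ matrices have codimension $(m-1)^2\ge n$, so $\mathcal U$ is nonempty. By invariance it contains $([I,Q^T],[I,Q'^T])$ for generic $(n-m)\times m$ matrices $Q,Q'$. We realize this pair by two matrices that agree off the diagonal.

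Since $m\ge8$ and $n>(m-2)^2$, we have $n-m>\binom m2$. So there is a diagonal $\Delta\ne0$ with $Q^T\Delta Q'$ symmetric. This condition is a linear relation among the wedge products of corresponding rows of $Q$ and $Q'$, any $m$ of which are independent. Hence $\Delta$ has more than $m$ nonzero entries, and $\Delta Q$, $\Delta Q'$ and $Q'-Q$ all have rank $m$.

We need an elementary fact: if $X,Z$ have full column rank and $X^TZ$ is symmetric, then $TX=Z$ has a nonsingular symmetric solution $T$. Indeed, after a congruence $X=[I,0]^T$, so the first block column $\binom{T_1}{T_2}$ of $T$ is prescribed and the remaining diagonal block is free. Eliminating the nonsingular part of $T_1$ by a Schur complement, and applying another congruence, we may assume $T_1=0$ and $T_2=[I,0]^T$. The free block $\operatorname{diag}(0,I)$ then works.

The equation $T(Q'-Q)=\Delta Q'$ is equivalent to $(T-\Delta)(Q'-Q)=\Delta Q$. Applying the fact to both forms shows that a generic symmetric solution has $T$ and $T-\Delta$ nonsingular. Put
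$$A_{HH}=T,\quad A'_{HH}=T-\Delta,\quad A_{HO}=A'_{HO}=-TQ=-(T-\Delta)Q',\quad A_{OO}=A'_{OO}=0.$$
Then $P(A)=[I,Q^T]$ and $P(A')=[I,Q'^T]$. ∎

This proves part 2 of Theorem 3.1. On a sparse graph the Poisson matrices are constrained, and we use a degeneration instead.

*Lemma 6.1:* For $l$ in a finite ordered set, let $v_l\in\mathbb C^m$, and let $U_l^{(i)}$ be subspaces converging, as $i\to\infty$, to $\operatorname{span}\{e_a:a\in\sigma(l)\}$. Suppose that for all $a\ne b$, the vectors $v_l$ with $\sigma(l)\cap\{a,b\}\neq\emptyset$ are linearly independent. Then for large $i$, a relation
$$\sum_{l<l'}\beta_{ll'}\otimes(v_l\wedge v_{l'})=0,\qquad \beta_{ll'}\in U^{(i)}_l\wedge U^{(i)}_{l'},$$
forces all $\beta_{ll'}=0$.

*Proof:* Otherwise normalize and pass to a subsequential limit, which is a nonzero relation. The bivector $\beta_{ll'}$ is annihilated by the orthogonal projection onto $(U_l^{(i)})^\perp$, applied to both factors. So the $(a,b)$ coordinate of its limit vanishes unless $\sigma(l)$ meets $\{a,b\}$. The same holds for $l'$. The $(a,b)$ coordinate of the limit relation therefore involves only wedge products of independent vectors, and all its coefficients vanish. This holds for every $a\neq b$, a contradiction. ∎

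*Definition 10 (Cells):* A cell partition splits $V$ into connected sets $C_a\ni a$, one for each meter $a$. It is *ordered* if the nodes can be numbered so that, from any hidden node of $C_a$, moving repeatedly to the lowest numbered neighbor reaches $a$ before any other meter.

*Theorem 6.2:* Suppose a spanning subgraph of $G$ has a cell partition in which the union of any two cells is linked. If $q=0$, suppose also that the partition is ordered. Then $(G,O)$ has a strong witness.

*Proof:* Work in the subgraph. Choose $A'$ generic, so that its edge entries are nonzero and, by Lemma 2.1, the vectors $p_k(A')$ are independent on any two cells.

It suffices to find admissible matrices $A^{(i)}$ whose Poisson columns, after a scaling (2), are pairwise independent and converge to $e_a$ on $C_a$. Lemma 6.1, applied to the lines spanned by these columns and to $v_k=p_k(A')$, then shows that $(A^{(i)},A')$ is a strong witness for large $i$.

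If $q\ge1$, let $A^{(i)}$ be generic matrices tending to the Laplacian of the disjoint union of the cells.

If $q=0$, let $\nu$ be the numbering and put $D=\operatorname{diag}(\varepsilon^{\nu(k)})$. Give $A$ the off-diagonal entries of $A'$, and choose its diagonal so that $DAD$ has zero row sums. By (1), each hidden column of $P(DAD)$ is an affine combination of the neighboring columns, with weights proportional to $A_{kl}\varepsilon^{\nu(l)}$. As $\varepsilon\to0$, all weight goes to the lowest numbered neighbor. The limiting system is nonsingular and has the solution $e_a$ on $C_a$.

Finally, pairwise independence is a Zariski open condition on the diagonal of $A$, and it holds at the diagonal of $A'$. So it is achieved by arbitrarily small perturbations. ∎

*Proof of Theorem 3.1, part 3:* Meter the top row, the bottom row and the left column. Make each other row a cell, and make each node of the top and bottom rows a cell by itself. Number the middle rows column by column from the left, and number the top and bottom rows last. This makes the partition ordered.

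Two middle rows are linked by sending the hidden nodes of the upper one straight up and those of the lower one straight down. A middle row and a singleton are linked by sending the row to the side opposite the singleton. Two singletons are trivially linked. Theorems 6.2 and 5.2 apply. ∎

We turn to graphs with no geometric structure.

*Definition 11 (Local Sparsity):* A graph is $(s,\gamma)$-sparse if every set $S$ of at most $s$ nodes spans at most $\gamma|S|$ edges.

*Lemma 6.2:* Consider an $(s,\gamma)$-sparse graph with maximum degree at most $d$.

1. If all degrees exceed $2\gamma$, every component has more than $s$ nodes. For each integer $1\le\tau\le s$, the nodes can then be partitioned into connected *pieces* of size between $\tau$ and $2d\tau$.
2. Suppose the nodes are partitioned into connected sets of size at most $t$, each containing a meter. If $t|K|\le s$ and every node has more than $4\gamma$ neighbors outside $K$, then $K$ is linked.

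*Proof:* 1) A smaller component would span too many edges. In a rooted spanning tree of a component, repeatedly cut off the subtree of a lowest node whose subtree has at least $\tau$ nodes. Each such piece has at most $d\tau$ nodes. Merge the final remainder, which has fewer than $\tau$ nodes, with an adjacent piece.

2) Otherwise Menger's theorem gives a set $X$ with $|X|<|K|$ that meets every path from $K$ to a meter. Let $Z$ be the set of nodes reachable from $K\setminus X$ while avoiding $X$. It contains no meter, so every part that meets $Z$ also meets $X$. Thus $|Z\cup X|\le t|X|\le s$.

Since $|X\setminus K|<|K\setminus X|\le|Z|$, the set $Z\cup(X\setminus K)$ has fewer than $2|Z|$ nodes. Every node of $Z$ has more than $4\gamma$ neighbors in it, so it spans more than $2\gamma|Z|$ edges. This contradicts sparsity. ∎

*Theorem 6.3:* There is $d_0$ such that the following holds for $d\ge d_0$ and $\tau=\lfloor\sqrt{s/(12d^3)}\rfloor\ge1$. Suppose $G$ has a spanning subgraph with all degrees in $[d/2,d]$, and that either

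1. $q\ge1$ and the subgraph is $(s,d/20)$-sparse, or
2. the subgraph is $(s,2)$-sparse and has no 4-cycle.

Then there are at most $2n/\tau$ sets, of at least $\tau$ nodes each, such that $(G,O)$ has a strong witness whenever $O$ meets all of them.

*Proof:* Work in the subgraph and put $t=2d\tau$, so that $3dt^2\le s$. In each random choice below, the requirements at one node fail with probability at most $e^{-c\sqrt d}$, for an absolute $c>0$, by Chernoff's bound. They are independent of the requirements at nodes more than two hops away. For large $d$, the Lovász local lemma [19] therefore lets us meet all of them at once.

*Case 1.* Color the nodes at random with four colors, so that each node has more than $d/10$ neighbors of each color. Cut each color class into pieces by Lemma 6.2(1). If $O$ meets every piece, split the pieces into cells with one meter each. Two cells use at most two colors, so every node has more than $d/5$ neighbors outside them. Their union is linked by Lemma 6.2(2), and Theorem 6.2 applies.

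*Case 2.* Here the two matrices may have to share their edge entries. We arrange for them to depend, in a limit, on different halves of the graph.

*Step 1: the two halves.* Put $\rho=\lceil\sqrt d\,\rceil$. Give each node color $0$ with probability $1/2$, and each of the colors $1,\dots,\rho$ with probability $1/(2\rho)$. Require every node to have at least $d/5$ neighbors of color $0$, and between $d/(5\rho)$ and $d/\rho$ neighbors of each other color. Let $V_2$ be the class of color $0$, and put $V_1=V\setminus V_2$.

Next, independently for each $l\in V_2$ and each nonzero color, select with probability $1/4$ the edge from $l$ to a uniformly random neighbor of that color. The selected edges form a bipartite graph $\Gamma$ on $V$, in which every degree has mean at least $\rho/20$. Require all degrees of $\Gamma$ to be at least $7$. Require also that, for each $l\in V_2$ and any two nonzero colors, at least $11$ neighbors of $l$ in $V_2$ have no $\Gamma$-neighbor of either color.

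Cut each color class into pieces by Lemma 6.2(1), and separately cut $\Gamma$ into pieces. These are the sets in the statement. Let $O$ meet them all, put $O_i=O\cap V_i$, and split the pieces of the nonzero color classes into cells with one meter each. Then:

- (a) The $\Gamma$-neighbors of a node of $V_2$ lie in distinct cells.
- (b) After deleting at most two nodes, every component of $\Gamma$ contains a meter.
- (c) Any set of at most $2\rho$ nodes of $V_1$ is linked to $O_1$ within $G[V_1]$.
- (d) The $\Gamma$-neighbors of any two cells, together with any two further nodes of $V_2$, are linked to $O_2$ within $G[V_2]$.

Property (a) holds because those neighbors have distinct colors. For (b), the remaining degrees are at least $5$, so each component has more than $s\ge2t$ nodes. It therefore contains a whole piece of $\Gamma$. Properties (c) and (d) follow from Lemma 6.2(2): the sets have at most $3dt$ nodes, and each node of the relevant half has at least $9$ neighbors in that half outside them.

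*Step 2: a limiting pair.* Take a generic $A_2\in\mathrm{Sym}(G[V_2])$. Take a generic $A_1\in\mathrm{Sym}(G[V_1])$ close to the Laplacian of the disjoint union of the cells. Form $\Gamma^*$ from $\Gamma$ by attaching a pendant copy $a^*$ to each meter $a$. Its left side is $V_1\cup O_2^*$ and its right side is $V_2\cup O_1^*$. Assign vectors in $\mathbb C^m=\mathbb C^{O_1}\oplus\mathbb C^{O_2}$ by
$$u_k=p_k(A_1)\ \ (k\in V_1),\qquad u_{a^*}=e_a\ \ (a\in O_2),$$
$$v_l=p_l(A_2)\ \ (l\in V_2),\qquad v_{a^*}=e_a\ \ (a\in O_1).$$
For an edge $e=kl$ of $\Gamma^*$ with left end $k$, put $E_e=u_kv_l^T$.

Let $A$ and $A'$ both have the off-diagonal entries of $A_1$ and $A_2$, the entry $1$ on each edge of $\Gamma$, and no other off-diagonal entries. The diagonal of $A$ is that of $A_1$ on $V_1$ and is $-1/\varepsilon$ on $V_2$. The diagonal of $A'$ is $-1/\varepsilon$ on $V_1$ and is that of $A_2$ on $V_2$.

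Let $D$ be diagonal, equal to $1$ on $V_1$ and to $\varepsilon$ on $V_2$. As $\varepsilon\to0$, the equations (1) for $DAD$, with row $k$ divided by $D_{kk}$, tend to a nonsingular block triangular system. Its solution is $u_k$ at a hidden $k\in V_1$, and $\sum_{kl\in\Gamma}u_k$ at a hidden $l\in V_2$. The same argument applies to $A'$ with the halves exchanged. The rank one matrices of the limiting pair are therefore
$$F_j=\sum_{e\ni j}E_e,\qquad j\in H\cup O^*,$$
where $a^*$ stands for meter $a$. Since $\mathcal U_0$ is open and invariant under scaling, it remains to prove that the tensors $F_i\star F_j$ are independent.

*Step 3: products of edges.* Clearly $E_e\star E_{e'}=0$ if $e$ and $e'$ share a node. We claim that the tensors $E_e\star E_{e'}$, over unordered pairs of disjoint edges, are independent.

For a right node $l$, let $U_l$ be the span of the $u_k$ over its neighbors $k$. As $A_1$ tends to the cell Laplacian, these vectors tend to distinct basis vectors, by (a). Let $\sigma(l)$ be the set of their indices. An index $a\in O_1$ belongs to $\sigma(l)$ only if $l=a^*$ or $l$ is a $\Gamma$-neighbor of $C_a$. An index $a\in O_2$ belongs to $\sigma(l)$ only if $l=a$. So (d) and Lemma 2.1 give the hypothesis of Lemma 6.1.

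For $A_1$ close enough to the cell Laplacian, a relation thus splits into one relation for each pair $l\ne l'$. That relation is among the bivectors $u_k\wedge u_{k'}$, where $kl$ and $k'l'$ are edges and $k\neq k'$. The vectors involved are independent by (c). No unordered pair $\{k,k'\}$ occurs twice, because there is no 4-cycle. This proves the claim.

*Step 4: products of nodes.* Suppose $\sum X_{ij}\,F_i\star F_j=0$, summed over unordered pairs of distinct elements of $H\cup O^*$. Put $X_{ij}=0$ if $i$ or $j$ is an unstarred meter. For an edge $e$ and $j\notin e$, write $X(e,j)=\sum_{i\in e}X_{ij}$. By Step 3,
$$X(e,j)+X(e,j')=0\quad\text{for every edge } jj' \text{ of }\Gamma^*\text{ disjoint from } e.\tag{6}$$

Fix an edge $e$ of $\Gamma$. The function $X(e,\cdot)$ vanishes at meters and changes sign along edges disjoint from $e$. By (b) it vanishes on $V\setminus e$, and hence at the copy of every meter outside $e$.

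Now fix $j$, and let $\bar\jmath\in V$ be $j$ itself or the meter of which it is a copy. We have shown that $i\mapsto X_{ij}$ changes sign along every edge of $\Gamma-\bar\jmath$. It vanishes at meters, so by (b) it vanishes on $V\setminus\{\bar\jmath\}$. Only the entries $X_{a^*b^*}$ remain, and (6) for two pendant edges shows that they vanish too. ∎

*Proof of Theorem 3.1, part 4:* For fixed $d\geq 3$, with probability tending to one, a random $d$-regular graph is connected, has pairwise disjoint 4-cycles, and is $(\epsilon n,2)$-sparse for some $\epsilon=\epsilon(d)>0$ [20], [21]. Deleting one edge of each 4-cycle gives case 2 of Theorem 6.3.

A $d$-regular graph with second eigenvalue at most $d/20$ is connected, and each set $S$ spans at most $(d|S|/n+d/20)|S|/2$ edges. This gives case 1 with $s=n/20$.

In both cases $\tau$ has order $\sqrt n$, so one meter per set gives $O(\sqrt n)$ meters. Metering each node independently with probability $3\ln n/\tau$ misses some set with probability at most $2n^{-2}$. Theorem 5.2 completes the proof. ∎

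## VII. A LOWER BOUND ON THE NUMBER OF METERS

A network with about $m^2$ nodes can imitate any other. The first result holds for all parameter values and all meter positions.

*Theorem 7.1:* Let $Y$ be any network with continuous positive noise spectra, and let $Y$ be nonsingular at $z_0=e^{\iota\omega_0}$, $0<\omega_0<\pi$. Then a stable network with $m^2+2m$ nodes reproduces $\Phi$ on a band around $z_0$.

*Proof:* The matrix $\Phi(z_0)$ is positive definite. Take a basis of the Hermitian matrices consisting of matrices $uu^*$, and apply a congruence that maps its sum to $\Phi(z_0)$. This gives a basis $u_ju_j^*$, $1\le j\le m^2$, with sum $\Phi(z_0)$.

Put $\eta(z)=1-1/(2z)$. At least one of the polynomials $z^r$ and $z^r\eta$ is not real at $z_0$; call it $S$. Write $u_j=\alpha_j+\beta_j/S(z_0)$ with real vectors $\alpha_j,\beta_j$.

The new network has the $m$ meters, a relay $a'$ for each meter $a$, and $m^2$ sources $j$. Relays have diagonal entry $S$, and all other nodes have $z^r$. The entries at $(a,a')$, $(j,a)$ and $(j,a')$ are $-\varepsilon$, $-\varepsilon^2\alpha_{ja}$ and $-\varepsilon\beta_{ja}$. For small $\varepsilon$ the network is stable, and
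$$g'_j(z_0)=\varepsilon^2z_0^{-2r}\,(u_j+O(\varepsilon)).$$
So near $z_0$ the matrices $g'_jg_j'^*$ form a basis in which $\Phi$ has positive coordinates. Use these coordinates as the noise spectra of the sources, and give the other nodes no noise. ∎

By Remark 1 there is continuous positive noise that is rich on every band. If $n>m^2+2m$, the imitating network has fewer nodes than $Y$ and is not equivalent to it. This proves part 1 of Theorem 3.1. It also shows that Definition 7 needs some bound on the size of the competitor.

Observing all frequencies does not change the threshold by more than one meter.

*Theorem 7.2:* For every $m\ge2$ and $K>1$ there is a stable network $Y^\flat$ with $m^2+3m$ nodes and the following property. On every graph, with any $m$ meters, there is a nonempty open set of stable networks whose metered spectrum $Y^\flat$ reproduces for all $0<\omega<\pi$, whenever all $\varphi_k$ take values in $[1/K,K]$.

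*Proof:* Attach two relays $a',a''$ to each meter $a$. For each ordered pair $a\neq b$, join a source $(a,b)$ to $a'$ and $b''$. All these edges have entry $-\varepsilon$. Join a further source $(a,a)$ to the meters, with entries $-\varepsilon(e_a-\mathbf 1/m)$. The relays $a''$ have diagonal entry $z^r\eta$, and all other nodes have $z^r$.

Up to nonvanishing scalar factors, the responses to meter $a$, source $(a,b)$ and source $(a,a)$ tend, as $\varepsilon\to0$, to
$$e_a,\qquad u_{ab}=\eta e_a+e_b,\qquad u_{aa}=e_a-\mathbf 1/m,$$
uniformly near the unit circle.

Give a Hermitian matrix $F$ the coordinates $(\operatorname{Re}F,\operatorname{Im}F/\sin\omega)$. For $F=uu^*$, with $u$ real rational and without poles on the circle, these coordinates extend continuously to $\omega\in[0,\pi]$ and vary continuously with $u$.

The $(a,b)$ entries of $u_{ab}u_{ab}^*$ and $u_{ba}u_{ba}^*$ have coordinates $(\operatorname{Re}\eta,\pm1/2)$, and $\operatorname{Re}\eta\ge1/2$. Together with the $e_ae_a^T$, the limiting matrices therefore span the coordinate space for every $\omega\in[0,\pi]$. Moreover,
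$$\sum_{a\ne b}u_{ab}u_{ab}^*+2m\operatorname{Re}\eta\sum_au_{aa}u_{aa}^T$$
is a positive multiple of $I$. So every positive diagonal matrix is a combination of the limiting matrices with strictly positive coefficients.

By compactness, we can fix a small $\varepsilon$ for which the network is stable and this persists, uniformly in $\omega$, on a neighborhood of the diagonal matrices with entries in $[1/K,K]$. A continuous right inverse of the spanning map supplies the coefficients, which serve as noise spectra. If $Y$ is close enough to $z^rI$, then $Y$ is stable and the coordinates of $\Phi$ are uniformly close to those of $\operatorname{diag}(\varphi_1,\dots,\varphi_m)$. Hence $\Phi$ stays in that neighborhood. ∎

## VIII. APPLICATIONS IN POWER SYSTEMS

Small deviations $\theta$ of the bus phase angles obey the swing equations
$$\mathbf M\ddot\theta+\mathbf D\dot\theta+\mathbf L\theta=\xi,$$
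as in [2]. The positive diagonal matrices $\mathbf M$ and $\mathbf D$ hold the inertias and dampings, and $\mathbf L$ is the Laplacian of the line susceptances. Forward differences with step $\Delta t$ give
$$Y(z)=\mathbf M\,\frac{(z-1)^2}{\Delta t^2}+\mathbf D\,\frac{z-1}{\Delta t}+\mathbf L.$$
These matrices form an open subset of the conservative networks of type $(2,0)$ on the grid graph. The pole at $z=1$ causes no difficulty. For small $\Delta t$ the angle increments are stationary, with spectrum $|z-1|^2\Phi$.

*Corollary 8.1:* Let the grid graph be connected and have a witness for the metered buses. For almost all positive parameters and all $n$-rich injections, the metered spectrum determines the grid among all grids with at most as many buses. The number of buses and the lines are determined exactly, up to the names of hidden buses, and $\mathbf M,\mathbf D,\mathbf L$ are determined up to one common factor.

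*Proof:* By Theorem 5.2, a competing grid has the form $\kappa DYD$. It is conservative, so $Y(1)D\mathbf 1=0$. The kernel of $\mathbf L$ is spanned by $\mathbf 1$ and $D_{OO}=I$, so $D=I$. ∎

For example, a $100\times100$ mesh with any additional lines is determined by $298$ meters on its rim, with the other $9702$ buses hidden. By Theorem 7.1, no graph of that size is identified by fewer than $100$ meters.

*Remark 3:* The sufficiency results also hold in continuous time. Replace the unit circle by the imaginary axis, $1/z$ by $-z$, and the points $2,\,1/2,\,1$ by $1,\,-1,\,0$. Omit the factor $z^{rn}$ in $f_k$. The proofs are otherwise unchanged.

## IX. CONCLUSIONS

The cross-spectra of $m$ meters can determine a reciprocal network with about $m^2$ nodes, and no more. The threshold is located to within one meter of $\lceil\sqrt n\,\rceil$ for generic networks, and to within a constant factor for lattices and for random regular graphs of large degree. Hidden nodes may form almost the entire network, and their noise spectra need not be known.

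The results concern exact spectra. We have not bounded the length of record needed to estimate them well enough, and it may be very large for nodes far from the meters. The placement conditions are sufficient, and we do not claim they are necessary. In particular they exclude hidden nodes of degree two, which [4] allows in trees. Finite sample guarantees and an exact graphical criterion remain open.
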